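# Coalition Size and the Price of Anarchy in Battery Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Household batteries can move surplus renewable energy to the hours in which it is needed, but their owners trade for profit. Krogmann, Lenzner, Skopalik and Sträubig (SAGT 2025) model this as a game on a capacitated network with $T$ time steps. For ascending prices and coalitions of $T-1$ agents, they place the price of anarchy between $\lfloor T/2\rfloor$ and $T$.

We show that this upper bound fails for $T\ge 6$ in the game as defined, and we determine the true growth rate. For every fixed $T\ge6$, with $N$ agents and coalitions of size $T-1\le k\le N$, the price of anarchy for ascending prices is $\Theta((N/k)^2)$. For unrestricted coalitions it lies between $T-6$ and $T$, where the lower bound uses battery capacities that vary over time. Our lower bounds hold for all strictly ascending prices. The upper bounds hold for every equilibrium under linear prices, though we do not prove that equilibria always exist. Finally, the price of anarchy for coalitions of $T-1$ agents is exactly $T$ in two cases: for $T\in\{2,3\}$, and for all $T\ge2$ in a variant where no battery may hold more than its owner announced.

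## 1 Introduction

Solar and wind power are often produced at the wrong time and in the wrong place. Home batteries can correct the timing, provided that the grid can carry the energy to them and away from them. A single unit of energy may have to pass through several batteries before it reaches a consumer. How much surplus gets used thus depends on how many battery owners can act together.

The battery charging game of Krogmann, Lenzner, Skopalik and Sträubig [9] isolates this issue. An operator posts a price for each of $T$ time steps, and each agent commits to a schedule of purchases and sales. An agent is penalized if the grid could deliver the same amount of energy without executing all of her transactions. Social welfare is the amount of energy delivered.

A route through time uses at most $T-1$ batteries. It is therefore natural to expect that coalitions of $T-1$ agents can open any unused route and so keep the welfare loss bounded. We show that the penalty rule can prevent this. Opening a new route may make existing transactions redundant, and then an agent on that route refuses to take part. With six or more time steps, the welfare guarantee is governed by the *fraction* of agents who can cooperate.

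### 1.1 Related Work

The closest work is [9]. It shows that the price of anarchy (PoA) is infinite for coalitions of at most $T-2$ agents (Theorem 8 there). For ascending prices and coalitions of $T-1$ agents, it states the upper bound $T$ (Theorem 9) and derives the lower bound $\lfloor T/2\rfloor$ (Theorem 6). The two bounds are matched only for $T=2$. We are not aware of later improvements. The argument given for Theorem 9 augments the equilibrium flow along a path, but does not check that the deviating agents avoid the penalty. Our Theorem 2 completes this argument in the settings of Section 4, and our Theorem 3 shows that it cannot be completed in general.

Other efficiency bounds for strategic storage concern markets in which trades move the price. Examples are the work of Anunrojwong, Balseiro, Besbes and Xu [2], of Jiang, Nie and Skoulakis [7], and, for vehicle charging, of Paccagnan, Parise and Lygeros [10]. The game studied here has posted prices, and its agents interact through network capacities.

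Strong equilibria go back to Aumann [3], and the strong PoA to Andelman, Feldman and Mansour [1]. For polymatrix coordination games, Rahn and Schäfer [11] obtain a PoA that is linear in the ratio of population size to coalition size. Our Lemma 2 uses the known technique of repeatedly removing a coalition member who does not gain, see [1,4,6]. Our Lemma 3 combines random sampling with a union bound over cuts, in the spirit of Karger [8]. It looks for a large flow through few batteries, which resembles the problem of routing flow on few paths [5].

### 1.2 Our Contribution

Our main result determines how the PoA depends on the number $N$ of agents and the coalition size $k$. For $T\ge6$ and $T-1\le k\le N$, we prove
$$\tfrac12\,(N/k)^2\;\le\;\mathrm{PoA}^{k}_{\mathrm{ASC}}(T,N)\;\le\;30\,T^5\,(N/k)^2 .$$
In particular, for $T\geq 6$ no fixed coalition size gives a bounded PoA, so Theorem 9 of [9] does not hold as stated. The lower bound uses constant battery capacities and a single instance for all ascending prices. The upper bound holds under linear prices.

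For unrestricted coalitions, we recover the upper bound $T$ under linear prices by a different argument. Using time-dependent battery capacities, which the model of [9] permits, we raise the lower bound from $\lfloor T/2\rfloor$ to $T-6$. This determines the strong PoA up to an additive constant.

We also identify a small change of the rules under which the bound of [9] is valid: each battery is limited to the charge level that its owner announced. For this *metered* game we close the remaining factor of two. The PoA for coalitions of $T-1$ agents is exactly $T$. The same holds in the original game for $T\in\{2,3\}$.

All upper bounds are guarantees for the equilibria that exist. All lower bounds exhibit an equilibrium for every ascending price profile.

## 2 Model and Preliminaries

We use the model of [9], with $T\ge2$ time steps. *Period* $t\in[T-1]$ is the interval between steps $t$ and $t+1$.

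**Energy Network Graph.** A directed graph describes the grid. The network $G$ contains a copy $v_t$ of each vertex $v$ and a copy of each edge for every step $t\in[T]$. Capacities, supplies and demands are finite and may depend on the step. A source $x$ has an edge to each supplying node, with the supply as its capacity. Likewise, each demanding node has an edge to a sink $y$. We call all of these edges *grid edges*.

There is a set $B$ of $N$ agents. Agent $b$ has a home vertex $v^b$ and battery nodes $b_1,\dots,b_T$. Her *battery edge* $(b_t,b_{t+1})$ in period $t$ has capacity $\kappa_{b,t}$. Battery capacities are *constant* if they do not depend on $t$. In $G$, the nodes $v^b_t$ and $b_t$ are joined in both directions by *transaction edges* of infinite capacity.

**Strategies.** A strategy is a vector $s_b\in\mathbb R^T$ whose *loads* $\ell_{b,t}=\sum_{i\le t}s_{b,i}$ satisfy $0\le\ell_{b,t}\le\kappa_{b,t}$ for all $t\in[T-1]$. Positive entries mean charging and negative entries mean discharging. An agent who plays the zero vector is *idle*.

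A profile $\mathbf s$ defines a network $G_{\mathbf s}$. In it, $(v^b_t,b_t)$ has capacity $\max(s_{b,t},0)$ and $(b_t,v^b_t)$ has capacity $\max(-s_{b,t},0)$. All other edges, including the battery edges, keep their capacities.

**Admissible Strategies.** Agent $b$ is *admissible* in $\mathbf s$ if every maximum $x$–$y$ flow of $G_{\mathbf s}$ saturates all of her transaction edges. A profile is admissible if all agents are. (Definition 1 of [9] speaks of transaction edges but displays the battery edges. We follow its wording, the surrounding text and Figure 2 of that paper.)

**Prices and Payoffs.** Given prices $\mathbf p\in\mathbb R^T$, an admissible agent has utility $u_b(\mathbf s)=-\sum_t s_{b,t}p_t$. An inadmissible agent has utility $-\infty$. Let $\delta_t=p_{t+1}-p_t$. Prices are *ascending* (ASC) if all $\delta_t$ are positive, and *linear* if in addition all $\delta_t$ are equal. For ascending prices we put
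$$\delta_{\min}=\min_t\delta_t,\qquad \Lambda(\mathbf p)=1+\frac{p_T-p_1}{\delta_{\min}} .$$
Linear prices have $\Lambda(\mathbf p)=T$.

**Equilibria.** A nonempty coalition $C\subseteq B$ has an *improving move* if its members can change their strategies so that each of them strictly gains. A profile is a *$k$-strong equilibrium* if no coalition of at most $k$ agents has an improving move. It is a *strong equilibrium* if no coalition has one.

**Efficiency and Social Welfare.** The welfare $W(\mathbf s)$ is the maximum flow value of $G_{\mathbf s}$. The optimal welfare $\mathrm{OPT}$ is the maximum flow value of $G$, since the net transactions of a maximum flow form a strategy profile.

Let $\mathrm{PoA}^k(G,\mathbf p)$ be the supremum of $\mathrm{OPT}/W(\mathbf s)$ over all $k$-strong equilibria. We set it to $1$ if $\mathrm{OPT}=0$ or if there is no such equilibrium. As in [9], prices may depend on the instance:
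$$\mathrm{PoA}^k_{\mathrm{ASC}}(T,N)=\sup_G\ \inf_{\mathbf p\in\mathrm{ASC}}\mathrm{PoA}^k(G,\mathbf p),$$
where $G$ has $T$ steps and $N$ agents. We omit $N$ when it is unrestricted, and write $\mathrm{PoA}^{\mathrm{strong}}_{\mathrm{ASC}}(T)$ for strong equilibria.

**Metered Batteries.** The *metered game* differs in one respect: in $G_{\mathbf s}$, the battery edge $(b_t,b_{t+1})$ has capacity $\ell_{b,t}$ instead of $\kappa_{b,t}$. The optimum is unchanged. We consider this variant because the proof of Theorem 9 in [9] refers to battery capacities induced by the strategies. Unless we say otherwise, we mean the original game.

**Conventions for Instances.** Unspecified capacities, supplies and demands are zero. A *relay from $v$ to $v'$ in period $t$* is an agent with constant battery capacity $1$ and a home vertex of her own. Her home has a unit edge from $v$ in step $t$ and a unit edge to $v'$ in step $t+1$. Her battery can thus carry flow only in period $t$.

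## 3 Preliminary Observations

We use three standard facts: flows decompose into simple paths and cycles, the maximum flow value equals the minimum cut capacity, and two maximum flows differ by a sum of residual cycles. In $G$, every cycle stays within one step, and every $x$–$y$ path uses at most one battery edge per period.

An agent can secure utility $0$ by being idle. Hence every equilibrium is admissible, and every member of an improving coalition is admissible after the move. The next two observations hold in both games.

**Observation 1 (Utilities from Flows).** *Let $f$ be a maximum flow of $G_{\mathbf s}$ and let $b$ be admissible. Then $\sum_t s_{b,t}=0$, $f(b_t,b_{t+1})=\ell_{b,t}$ for all $t$, and $u_b(\mathbf s)=\sum_t\delta_t\ell_{b,t}$. If $\mathbf s$ is admissible, then $\sum_b\ell_{b,t}\le W(\mathbf s)$ for every period $t$.*

The first claims follow from flow conservation at the battery nodes and summation by parts. The last one follows from a path decomposition of $f$.

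**Observation 2 (Idle Coalitions).** *If all members of $C$ are idle in an equilibrium candidate $\mathbf s$, then every improving move $\mathbf s'$ of $C$ satisfies $W(\mathbf s')>W(\mathbf s)$.*

Indeed, a maximum flow of $G_{\mathbf s}$ remains feasible in $G_{\mathbf s'}$ and avoids the batteries of $C$. If it is still maximum, then each member has utility $0$ or $-\infty$.

For our upper bounds, we need deviations that avoid the penalty. Let $G^C_{\mathbf s}$ arise from $G_{\mathbf s}$ by restoring infinite capacity on all transaction edges of the agents in $C$. Let $W_{\mathbf s}(C)$ be its maximum flow value. Then $W_{\mathbf s}(\emptyset)=W(\mathbf s)$ and $W_{\mathbf s}(B)=\mathrm{OPT}$.

**Lemma 1 (Admissible Deviations).** *For every profile $\mathbf s$ and coalition $C$, there are a maximum flow $g$ of $G^C_{\mathbf s}$ and a profile $\mathbf s'$ that agrees with $\mathbf s$ outside $C$, such that $u_b(\mathbf s')=\sum_t\delta_t\,g(b_t,b_{t+1})$ for all $b\in C$.*

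*Proof.* Among the maximum flows of $G^C_{\mathbf s}$, let $g$ minimize the total flow on the transaction edges of $C$. Then $g$ never uses two opposite transaction edges. For $b\in C$, let $s'_{b,t}$ be the net flow from $v^b_t$ to $b_t$. This is a valid strategy, because its loads are the flows on the battery edges of $b$.

The flow $g$ is feasible in $G_{\mathbf s'}$, and every flow of $G_{\mathbf s'}$ is feasible in $G^C_{\mathbf s}$. So every maximum flow of $G_{\mathbf s'}$ is a maximum flow of $G^C_{\mathbf s}$ that is at most $g$ on each transaction edge of $C$. By minimality, it equals $g$ on these edges and thus saturates them. Hence all members are admissible, and Observation 1 gives their utilities. ∎

## 4 Metered Batteries and Up to Three Time Steps

We begin with the settings in which $T-1$ agents can always open an unused route. Our lower bound holds in both games. Its equilibrium spends one unit of flow on blocking $T$ disjoint routes.

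**Theorem 1 (Coalitions of Size $T-1$, Lower Bound).** *For every $T\ge2$, there is an instance with constant battery capacities and $\mathrm{OPT}=T$ that has a $(T-1)$-strong equilibrium of welfare $1$ under all ascending prices. This holds in the original and in the metered game.*

*Proof.* For each $i\in[T]$, take vertices $z^i$ and $w^i$. Vertex $z^i$ supplies one unit in step $1$, and $w^i$ demands one unit in step $T$. In step $i$, there is a unit edge $e_i$ from $z^i$ to $w^i$. There are three kinds of relays:

- *Entrance $i$* consists of a relay from $z^i$ to $z^i$ in each period $t<i$. It has $i-1$ relays.
- *Exit $i$* consists of a relay from $w^i$ to $w^i$ in each period $t\ge i$. It has $T-i$ relays.
- The *diagonal* consists of a relay from $w^t$ to $z^{t+1}$ in each period $t$.

Entrance $i$, edge $e_i$ and exit $i$ together carry one unit, so $\mathrm{OPT}=T$.

In $\mathbf s$, each diagonal relay stores one unit in her period and all others are idle. The only $x$–$y$ path of positive capacity runs through $e_1,\dots,e_T$ and the whole diagonal. Thus $\mathbf s$ is admissible and $W(\mathbf s)=1$.

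Suppose that a coalition $C$ with $|C|\le T-1$ has an improving move $\mathbf s'$. The diagonal relays already have their highest possible utility, so all members are idle in $\mathbf s$. Call an entrance or exit *open* if all of its relays are in $C$. Entrance $1$ and exit $T$ are always open. Let $i^*$ be the largest index of an open entrance and $j^*$ the smallest index of an open exit. Then $(i^*-1)+(T-j^*)\le T-1$, so $i^*\le j^*$.

Every $x$–$y$ path of positive capacity in $G_{\mathbf s'}$ uses an open entrance $i$, then the edges $e_i,\dots,e_j$, and then an open exit $j$. Since $i\le i^*\le j^*\le j$, it uses $e_{i^*}$. So $W(\mathbf s')\le1$, which contradicts Observation 2. ∎

For the upper bound we follow the augmentation idea of [9] and add the proof that the move is admissible.

**Theorem 2 (Coalitions of Size $T-1$, Exact Bound).** *Consider the metered game with $T\ge2$, or the original game with $T\in\{2,3\}$. Under all ascending prices, every $(T-1)$-strong equilibrium $\mathbf s$ satisfies $\mathrm{OPT}\le T\cdot W(\mathbf s)$. Hence $\mathrm{PoA}^{T-1}_{\mathrm{ASC}}(T)=T$ in these games.*

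*Proof.* We first treat the metered game. Let $f$ be a maximum flow of $G_{\mathbf s}$. Call the residual arcs of grid edges *grid arcs*. Let $X$ be the set of nodes reachable from $x$ along grid arcs, and $Y$ the set of nodes that reach $y$ along grid arcs. These sets are disjoint because $f$ is maximum.

No agent discharges at a node of $X$. To see this, suppose that $b$ discharges at $v^b_t\in X$. The edge $(b_t,v^b_t)$ is saturated and lies on no cycle of positive capacity, so it lies on a path of a decomposition of $f$. Reversing the beginning of that path gives a residual path from $v^b_t$ via $b_t$ to $x$. As $v^b_t\in X$, there is a residual cycle through the arc $(v^b_t,b_t)$. Pushing flow around it shows that $b$ is inadmissible, a contradiction. Symmetrically, no agent charges at a node of $Y$.

Let $D$ be the digraph consisting of the grid arcs and a *storage arc* $(v^b_t,v^b_{t+1})$ for each $b$ and $t$ with $\ell_{b,t}<\kappa_{b,t}$. We claim that $D$ has no $x$–$y$ path.

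Suppose that it has a simple one. Keep the part that ends at its first node in $Y$ and starts at the last preceding node in $X$. Extend this part by grid arcs inside $X$ and inside $Y$ to a simple $x$–$y$ path $P$. Then no arc of $P$ enters $X$ or leaves $Y$. Moreover, no storage arc of $P$ has its head in $X$ or its tail in $Y$. The path has at least one and at most $T-1$ storage arcs. Let $C$ be the set of their owners.

Raise the load of each storage arc of $P$ by a small $\varepsilon>0$, and adjust the transactions at its two ends. Call the new profile $\mathbf s'$. Augmenting $f$ by $\varepsilon$ along $P$ gives a flow $f'$ that saturates all transaction and battery edges of $G_{\mathbf s'}$. An entry $s_{b,t}$ decreases only at the head of a storage arc, and increases only at the tail of one. So in $\mathbf s'$ still nobody discharges in $X$ or charges in $Y$.

Consider the residual graph of $f'$. Its new grid arcs are reversals of arcs of $P$. Therefore no residual arc leaves $X$ and none enters $Y$. It follows that $f'$ is maximum, and that a residual cycle through a battery node avoids $x$ and $y$. All battery edges are saturated, so such a cycle cannot move forward in time and must stay within one step. This is impossible, since a battery node has at most one incident residual arc within its step. Thus all maximum flows agree with $f'$ on the transaction edges, and $\mathbf s'$ is admissible. By Observation 1, every member of $C$ gains. This contradiction proves the claim.

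Let $S$ consist of the nodes reachable from $x$ in $D$, together with all battery nodes $b_t$ for which $v^b_t$ is reachable. Then $S$ defines an $x$–$y$ cut of $G$ that no transaction edge crosses. Every edge leaving $S$ is filled by $f$ to its capacity in $G$, and only battery edges carry flow into $S$. Hence
$$\mathrm{OPT}\le|f|+\sum_{t=1}^{T-1}\sum_{b\in B}\ell_{b,t}\le T\cdot W(\mathbf s).$$

Now let $T\le3$. The proof only involves the profiles $\mathbf s$ and $\mathbf s'$, in which every strategy sums to zero. For such a strategy, the transaction edges already limit the flow on $(b_1,b_2)$ to $s_{b,1}=\ell_{b,1}$, and the flow on $(b_{T-1},b_T)$ to $-s_{b,T}=\ell_{b,T-1}$. There are no other battery edges. So both games have the same feasible flows for these profiles, and the argument applies to the original game.

Theorem 1 gives the matching lower bound. ∎

## 5 Longer Time Horizons

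We return to the original game. With more time steps, an agent may discharge and later charge again. If the energy that she sold comes back to her, then the grid could have left it in her battery, and she is penalized. Both lower bounds in this section exploit this effect.

### 5.1 Bounded Coalitions: Lower Bound

In the following instance, a large unused route passes through an agent $m$ who would have to give up her present trade to open it. A small coalition cannot bring her enough energy to make up for that loss.

**Theorem 3 ($T\ge6$ Price of Anarchy, Lower Bound).** *Let $T\ge6$, $N\ge5$ and $k\ge1$. There is an instance with $N$ agents and constant battery capacities, and a profile $\mathbf s$ that is a $k$-strong equilibrium under all ascending prices, such that*
$$\frac{\mathrm{OPT}}{W(\mathbf s)}\ \ge\ 1+\Big(\frac{N-4}{k}\Big)^2 .$$
*In particular, $\mathrm{PoA}^k_{\mathrm{ASC}}(T)=\infty$ for every $k$.*

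*Proof.* Let $n=\lfloor (N-3)/2\rfloor$ and $M=4n^2/k^2$. By *large* we mean the value $M+2$. There are three agents $a,m,c$ and two groups $L,L'$ of $n$ agents each. If $N$ is even, we add an isolated agent. Every agent has her own home and a large battery. The grid is as follows, and nothing is added in steps after the sixth.

| Step | Supplies, demands and edges |
|---|---|
| 1 | $v^a$ supplies $1$; each $v^i$ with $i\in L$ has a large supply |
| 2 | $(v^a,v^m)$ has capacity $1$; $(v^i,v^j)$ has capacity $4/k^2$ for all $i\in L$, $j\in L'$ |
| 3 | $(v^j,v^m)$ is large for all $j\in L'$ |
| 4 | $(v^m,v^c)$ has capacity $1$; $(v^m,v^a)$ is large |
| 5 | $(v^a,v^c)$ is large |
| 6 | $v^c$ has a large demand |

One unit can travel through the batteries of $a,m,c$. A further $M$ units can travel through those of $L,L',m,a,c$. The supply of $v^a$ and the edges between the two groups form a cut, so $\mathrm{OPT}=1+M$.

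In $\mathbf s$, all entries are zero except those shown here for the first six steps:
$$s_a=(1,-1,0,0,0,0),\qquad s_m=(0,1,0,-1,0,0),\qquad s_c=(0,0,0,1,0,-1).$$
The network $G_{\mathbf s}$ has a single $x$–$y$ path of positive capacity. It has capacity $1$ and contains all six transactions. So $\mathbf s$ is admissible, $W(\mathbf s)=1$, and
$$u_a(\mathbf s)=\delta_1,\qquad u_m(\mathbf s)=\delta_2+\delta_3,\qquad u_c(\mathbf s)=\delta_4+\delta_5 .$$

Suppose that a coalition $C$ with $|C|\le k$ has an improving move $\mathbf s'$. Let $f$ be a maximum flow of $G_{\mathbf s'}$. Let $\alpha\le1$ be its value on $(v^a,v^m)$ in step 2, let $\tau$ be the total flow into $v^m$ in step 3, and let $\rho$ be the flow on $(v^m,v^a)$ in step 4. The battery of $m$ carries $\alpha$ in period 2, $\alpha+\tau$ in period 3, and nothing otherwise. An edge between the two groups can carry flow only if both of its agents are in $C$. Together with the capacity of $(v^m,v^c)$, this gives
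$$\tau\le|C\cap L|\cdot|C\cap L'|\cdot\frac4{k^2}\le1,\qquad\alpha+\tau-\rho\le1. \tag{1}$$

Assume that $m\in C$. As she gains and $\alpha\le1$, Observation 1 yields $\alpha+\tau>1$. By (1), both $\alpha$ and $\rho$ are positive. So $f$ is positive on every edge of the path
$$a_2\to v^a_2\to v^m_2\to m_2\to m_3\to m_4\to v^m_4\to v^a_4\to a_4 .$$
Move a small amount of flow from this path to $a_2\to a_3\to a_4$. This is feasible because the battery capacity of $a$ exceeds $\mathrm{OPT}$. We obtain a maximum flow that does not saturate the edge $(v^m_2,m_2)$. Thus $m$ is inadmissible, a contradiction.

So $m\notin C$. She does not charge in step 3, whence $\tau=0$ and $|f|\le1$. The battery of $c$ can carry flow only in periods 4 and 5, and now at most one unit. Therefore $c$ cannot gain, and $c\notin C$. Then $c$ does not charge in step 5. So the battery of $a$ carries flow only in period 1, and $a\notin C$ as well.

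All members of $C$ are thus idle in $\mathbf s$, and $W(\mathbf s')\le1$ contradicts Observation 2. The stated bound follows from $2n\ge N-4$. ∎

For example, $T=6$, $k=5$ and $N=15$ give the ratio $1+144/25>6$. This contradicts Theorem 9 of [9]. The instance does contain augmenting paths that involve only five agents and lower no load, namely those through $L,L',m,a,c$. However, augmenting along one of them makes $a$ and $m$ inadmissible.

### 5.2 Bounded Coalitions: Upper Bound

We match the quadratic growth in two steps. First, in equilibrium no small coalition can deliver much more than the current flow, because the flow that an agent can block is bounded in terms of her utility.

**Lemma 2 (Potential of a Coalition).** *Let $\mathbf s$ be a $k$-strong equilibrium under ascending prices $\mathbf p$. Then $W_{\mathbf s}(C)\le\Lambda(\mathbf p)\,W(\mathbf s)$ for every $C\subseteq B$ with $|C|\le k$.*

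*Proof.* We show by induction on $|C|$ that
$$W_{\mathbf s}(C)\le W(\mathbf s)+\frac1{\delta_{\min}}\sum_{b\in C}u_b(\mathbf s). \tag{2}$$
This is clear for $C=\emptyset$. Otherwise take $g$ and $\mathbf s'$ from Lemma 1. As $\mathbf s$ is a $k$-strong equilibrium, some $b\in C$ does not gain. For this agent,
$$\delta_{\min}\sum_t g(b_t,b_{t+1})\le u_b(\mathbf s')\le u_b(\mathbf s).$$

Decompose $g$ into simple paths and cycles. Delete the cycles and all paths that use a battery edge of $b$. This lowers the flow value by at most $u_b(\mathbf s)/\delta_{\min}$. A simple path that visits a battery node must use a battery edge at that node. So the remaining flow uses no transaction edge of $b$ and is feasible in $G^{C\setminus\{b\}}_{\mathbf s}$. The induction hypothesis now gives (2).

All utilities in $\mathbf s$ are nonnegative, and Observation 1 bounds their sum by $\sum_t\delta_tW(\mathbf s)=(p_T-p_1)W(\mathbf s)$. The lemma follows. ∎

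Second, some small coalition can carry a sizable part of the optimum by itself. We find it by sampling paths of an optimal flow. The coalition may use all connections between the sampled batteries, including those that lie on no sampled path.

**Lemma 3 (Flows Through Few Batteries).** *Let $T-1\le k\le N$. There are a set $C$ of at most $k$ agents and a flow in $G$ that visits no battery node of an agent outside $C$ and has value at least*
$$\frac{1}{30\,T^4}\Big(\frac kN\Big)^2\,\mathrm{OPT}.$$

*Proof.* We may scale the capacities so that $\mathrm{OPT}=1$, as the case $\mathrm{OPT}=0$ is trivial. Write a maximum flow $f^*$ of $G$ without cycles as a sum of simple $x$–$y$ paths $P$ with weights $\lambda_P>0$. These weights sum to $1$.

Call $x$, $y$ and the battery edges *stations*. Each path visits a sequence of stations, at most $T-1$ of which are battery edges. The part of a path between consecutive stations $\sigma,\sigma'$ is a *leg of type $(\sigma,\sigma')$*. A leg may consist of a single node. Let $\omega(\sigma,\sigma')$ be the total weight of the paths that have a leg of this type. Let $A$ be the network on the stations with arc capacities $\omega$.

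Every $x$–$y$ flow $h$ in $A$ yields a flow of the same value in $G$. Along a leg of type $(\sigma,\sigma')$ of a path $P$, send $\lambda_P\,h(\sigma,\sigma')/\omega(\sigma,\sigma')$. On each battery edge, send the amount that $h$ routes through this station. The result satisfies flow conservation and is at most $f^*$ on every edge. It visits battery nodes only of agents who own a station used by $h$.

Put
$$r=\Big\lfloor\frac k{T-1}\Big\rfloor,\qquad n=N(T-1)+1,\qquad\theta=\Big(\frac r{\mathrm e\,n}\Big)^2 .$$
Then $1\le r\le n$. There are $n$ possible tails and $n$ possible heads of arcs in $A$. Consider pairs $(I,I')$ consisting of a set $I$ of at most $r$ tails and a set $I'$ of at most $r$ heads. Since $\sum_{i\le r}\binom ni\le(\mathrm e\,n/r)^r$, there are at most $\theta^{-r}$ such pairs. Call a pair *light* if the total capacity $\omega(I\times I')$ is less than $\theta$. A path *hits* a pair if it has a leg with type in $I\times I'$.

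Draw $r$ paths independently according to the weights $\lambda_P$. One draw hits $(I,I')$ with probability at most $\omega(I\times I')$. So a fixed light pair is hit by all $r$ paths with probability less than $\theta^r$. By the union bound, there is an outcome in which no light pair is hit by all $r$ paths. Fix it, and let $A'$ be the subnetwork of $A$ induced by the stations on the drawn paths.

Take any $x$–$y$ cut of $A'$. On each drawn path, pick a leg that goes from the source side to the sink side. Let $I$ be the set of their tails and $I'$ the set of their heads. All $r$ paths hit $(I,I')$, so this pair is not light. Every arc in $I\times I'$ crosses the cut, which therefore has capacity at least $\theta$. Hence $A'$ carries a flow of value $\theta$.

Let $C$ be the set of owners of the battery edges in $A'$. Then $|C|\le r(T-1)\le k$. Finally, $r\ge k/(2T)$ and $n\le NT$ give $\theta\ge k^2/(4\mathrm e^2T^4N^2)$, and $4\mathrm e^2<30$. ∎

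Together with Theorem 3, the two lemmas yield our main result.

**Theorem 4 (Price of Anarchy and Coalition Size).** *Let $T\ge2$ and $T-1\le k\le N$. Under ascending prices $\mathbf p$, every $k$-strong equilibrium $\mathbf s$ satisfies*
$$\mathrm{OPT}\le30\,T^4\,\Lambda(\mathbf p)\,(N/k)^2\,W(\mathbf s).$$
*If moreover $T\ge6$, then*
$$\tfrac12\,(N/k)^2\le\mathrm{PoA}^k_{\mathrm{ASC}}(T,N)\le30\,T^5\,(N/k)^2 .$$

*Proof.* The flow from Lemma 3 is feasible in $G^C_{\mathbf s}$. By Lemma 2, its value is at most $\Lambda(\mathbf p)W(\mathbf s)$, which proves the first claim. Linear prices have $\Lambda(\mathbf p)=T$, which gives the upper bound on the PoA.

For $T\ge6$ we have $N\ge k\ge5$, so Theorem 3 applies. The lower bound follows from $k^2+(N-4)^2\ge 4^2+(N-4)^2\ge N^2/2$. ∎

### 5.3 Unrestricted Coalitions

If all agents can cooperate, no sampling is needed. Applying Lemma 2 to $C=B$ gives the following bound.

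**Theorem 5 (Strong Price of Anarchy, Upper Bound).** *Under ascending prices $\mathbf p$, every strong equilibrium $\mathbf s$ satisfies $\mathrm{OPT}\le\Lambda(\mathbf p)\,W(\mathbf s)$. With linear prices, this gives $\mathrm{PoA}^{\mathrm{strong}}_{\mathrm{ASC}}(T)\le T$.*

No choice of ascending prices does much better. In the next instance, a large route needs a different agent in each of almost all periods. For any prices, one of these agents prefers storing a single unit for a long time to serving the route in her period.

**Theorem 6 (Strong Price of Anarchy, Lower Bound).** *For every $T\ge8$, there is an instance with time-dependent battery capacities and $\mathrm{OPT}=T-6$ that has a strong equilibrium of welfare $1$ for each ascending price profile. Hence $T-6\le\mathrm{PoA}^{\mathrm{strong}}_{\mathrm{ASC}}(T)\le T$.*

*Proof.* Let $M=T-7\geq1$, and let *large* again mean $M+2$. Put $J=\{2,\dots,T-3\}$ and $J_j=\{t\in J:|t-j|\ge2\}$. The grid has two vertices $z$ and $w$ besides the homes of the following agents.

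- Agents $a$ and $c$ have large batteries in all periods.
- For each $t\in J$, there is a relay from $z$ to $z$ in period $t$.
- For each $j\in J$, agent $m^j$ has battery capacity $M$ in period $j$, capacity $1$ in the periods of $J_j$, and capacity $0$ otherwise. In steps $j$ and $j+1$, her home is joined to $w$ by large edges in both directions. In the other steps of $\{2,\dots,T-2\}$, it is joined to $z$ in the same way.

The rest of the grid is as follows.

| Step | Supplies, demands and edges |
|---|---|
| $1$ | $v^a$ supplies $1$ |
| $2$ | $w$ supplies $M$; $(v^a,z)$ has capacity $1$ |
| $T-2$ | $(z,v^c)$ has capacity $1$; $(w,z)$ and $(w,v^a)$ are large |
| $T-1$ | $(v^a,v^c)$ is large |
| $T$ | $v^c$ has a large demand |

Agent $m^j$ has no capacity in periods $j-1$ and $j+1$. So between steps $2$ and $T-2$, the relays and the agents $m^j$ form two separate systems. The *track* leads from $z_2$ to $z_{T-2}$, using the relays and the battery edges of each $m^j$ in the periods of $J_j$. The *trunk* leads from $w_2$ to $w_{T-2}$ and must use the battery of $m^j$ in period $j$, for every $j\in J$.

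For a given flow, let $\alpha\le1$ be the amount on the track, $\tau\le M$ the amount on the trunk, and $\rho$ the flow on $(w,v^a)$ in step $T-2$. The capacity of $(z,v^c)$ implies
$$\alpha+\tau-\rho\le1. \tag{3}$$
The total supply is $M+1$. All of it is delivered for $\alpha=1$ and $\tau=\rho=M$, so $\mathrm{OPT}=M+1=T-6$.

Fix ascending prices. Each $t\in J$ lies in $J_j$ for at least $|J|-3=M$ indices $j\in J$. Therefore $\sum_{j\in J}\sum_{t\in J_j}\delta_t\ge M\sum_{j\in J}\delta_j$, and we can fix an index $j$ with
$$U:=\sum_{t\in J_j}\delta_t\ \ge\ M\delta_j. \tag{4}$$

In the profile $\mathbf s$, one unit is stored by $a$ in period 1, by $m^j$ in the periods of $J_j$, by the relays in the periods of $J\setminus J_j$, and by $c$ in the last two periods. All other loads are zero, and all batteries end empty. In $G_{\mathbf s}$ the trunk is closed and $a$ discharges only in step 2. In each period, exactly one battery edge can carry flow to the sink. So $W(\mathbf s)=1$, every maximum flow realizes these loads, and $\mathbf s$ is admissible with $u_{m^j}(\mathbf s)=U$.

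Suppose that a coalition $C$ has an improving move $\mathbf s'$, and let $f$ be a maximum flow of $G_{\mathbf s'}$. Assume first that $m^j\in C$. By Observation 1, her new utility is at most $\alpha U+\tau\delta_j$. If $\alpha=0$, this is at most $U$ by (4). If $\rho=0$, it is at most $U$ by (3) and $\delta_j\le U$. Since she gains, both $\alpha$ and $\rho$ are positive.

For a small $\varepsilon>0$, change $f$ as follows:

1. Remove $\varepsilon$ from a flow-carrying path that leads from $a_2$ along the track to $z_{T-2}$.
2. Remove $\varepsilon$ from the path $w_{T-2}\to v^a_{T-2}\to a_{T-2}$.
3. Add $\varepsilon$ on the battery edges from $a_2$ to $a_{T-2}$, and on the edge $(w_{T-2},z_{T-2})$.

Flow conservation and the flow value are preserved. The edges in the third item are large and carried at most $M+1$ units, so the new flow is feasible. It is a maximum flow that does not saturate $(v^a_{T-2},a_{T-2})$, and so $a$ is inadmissible. But $\rho>0$ means that $a$ charges in step $T-2$, which she does not do in $\mathbf s$. Thus $a\in C$, a contradiction.

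So $m^j\notin C$. She does not charge in step $j$, whence $\tau=0$ and $|f|\le1$. The battery of $c$ can carry flow only in the last two periods, so $c$ cannot gain and $c\notin C$. Then $c$ does not charge in step $T-1$, and the battery of $a$ carries flow only in period 1. Hence $a\notin C$. The relays that are not idle already have their highest possible utility.

All members of $C$ are thus idle in $\mathbf s$, and $W(\mathbf s')\le1$ contradicts Observation 2. ∎

The equilibrium argument needs only $M\ge1$ and inequality (4). For $T\ge8$, we can satisfy (4) with $j=2$ and an arbitrarily large $M$ by making $\delta_2$ small. So some dependence on the prices in Theorem 5 is necessary: even for strong equilibria, no bound in terms of $T$ alone holds for all ascending price profiles.

## 6 Conclusion

How much cooperation helps in battery charging games depends on a detail of the penalty rule. If batteries are limited to their announced loads, then coalitions of $T-1$ agents guarantee a $1/T$ fraction of the optimum under ascending prices, and this is tight for that coalition size. Without this limit, and for a fixed horizon of at least six steps, the PoA for ascending prices grows as $(N/k)^2$ for $T-1\le k\le N$. A constant fraction of all agents must then be able to cooperate for the loss to stay bounded.

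Several questions remain open. For $T\in\{4,5\}$ in the original game, we know that $\mathrm{PoA}^{T-1}_{\mathrm{ASC}}(T)\ge T$, but not whether it is finite. We have not optimized the dependence on $T$ in Theorem 4. For strong equilibria, an additive gap of six remains, and constant battery capacities might allow a smaller PoA. Finally, we do not know whether every instance has a strong equilibrium under linear prices.
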